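\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\covol}{\operatorname{covol}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{The Exact High-SNR Single-User Secrecy Capacity of a Class of Gaussian Wiretap Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest secure rate $C(P)$ of one user in the $K$-user Gaussian wiretap multiple-access channel, when the other users act as cooperative jammers. For almost all gains, $C(P)$ is known to grow as $\frac{K-1}{2K}\log P$. We determine the next term for a class of channels. Let $\bv h$ and $\bv g$ be the gains to the receiver and to the eavesdropper. On an explicit open set of gains we prove that
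\[
C(P)\le\frac{K-1}{2K}\log P+\frac1{2K}\log\frac{\max(h_1^2,g_1^2)\,h_2^2\cdots h_K^2}{\|\bv g\|^2}+O(1/P).
\]
Within this set, the bound is attained up to a vanishing gap in two cases. The first is $K=2$ and $|g_1|\ge|h_1|$, for almost all gains and at every large SNR. Here Gaussian signaling with Gaussian jamming achieves rate zero. The second is any $K$ and $|g_1|\le|h_1|$, at those SNRs where the eavesdropper's compute-and-forward lattice is stable. For almost all gains these SNRs fill a positive fraction of the decibel axis, and the fraction tends to one as $K$ grows. The converse uses a genie whose noise contains an independent copy of the transmitted codeword. The scheme for the first case uses lattices over a cubic number field chosen according to the SNR.
\end{abstract}

\section{Introduction}\label{sec1}
Structured jamming changes the behavior of Gaussian wiretap networks at high SNR. With i.i.d.\ Gaussian codebooks the secure rate saturates \cite{tekin,tang}, whereas He and Yener \cite{he} showed that lattice codes make it grow without bound. Xie and Ulukus \cite{xie} then found the secure degrees of freedom (s.d.o.f.) of the $K$-user Gaussian wiretap multiple-access channel (GW-MAC) for almost all gains. They equal $\frac{K(K-1)}{K(K-1)+1}$ for the sum rate, and $\frac{K-1}{K}$ for one user assisted by $K-1$ helpers.

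These results leave an error of $o(\log P)$. To obtain rates at finite SNR, Babaheidarian, Salimi and Papadimitratos \cite{source} combined cooperative jamming with compute-and-forward decoding \cite{nazer,oen}. Their sum secure rate is a sum of computation rates minus a constant penalty. The penalty pays for the carry, that is, for what the real sum of aligned codewords reveals beyond their modulo sum. For the channel with a helper, Fritschek and Wunder \cite{fw} gave bounds that are within a constant gap in part of the parameter range, and Chen and Geng \cite{chen} found the generalized s.d.o.f.\ of the symmetric channel. None of these bounds is sharp enough to tell how much of such a penalty is due to the scheme and how much to the channel.

In this paper we answer that question for the single-user secure rate, on an explicit open set of gains. We prove an upper bound on this set. We match it up to $o(1)$ for one helper and a strong eavesdropper, for almost all gains and all large SNRs. We also match it for any number of helpers and a weak eavesdropper, at the SNRs that satisfy a lattice stability condition. To our knowledge, the constant term of the secrecy capacity was not previously known for any GW-MAC with fractional s.d.o.f. We do not determine the sum secure capacity.

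Our converse keeps the two-step outline of \cite{xie}, and borrows the idea of a tight genie from the noisy-interference literature \cite{av,skc,mk}. The new step is to build the genie's noise from an independent copy of the transmitted signals. This cancels a mutual information term that depends on the structure of the code. Our schemes use lattice Gaussian inputs \cite{ling,vkt}, random syndromes and linear codes \cite{yag,lim}, and reduction of a number field modulo a prime \cite{koo}. As in \cite{source}, they have an inner lattice layer and an outer random layer. The scheme for a weak eavesdropper is a lattice form of blind cooperative jamming \cite{blind}. For a strong eavesdropper, the new step is to approximate the cross ratio of the gains by an algebraic number whose other conjugates are close to zero.

Section~\ref{sec2} describes the model and Section~\ref{sec3} states the results. Section~\ref{sec4} presents the schemes and their security analysis, and Section~\ref{sec5} proves the converse. Section~\ref{sec6} gives numerical examples and Section~\ref{sec7} concludes. The corollaries and supplementary lemmas are proved in the Appendix.

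\section{System model}\label{sec2}
Over $N$ channel uses, the receiver and the eavesdropper observe
\begin{equation}
\bv y=\sum_{\ell=1}^K h_\ell\bv x_\ell+\bv z,\qquad
\bv y_E=\sum_{\ell=1}^K g_\ell\bv x_\ell+\bv z_E .
\end{equation}
Here $K\ge2$, and the gains are fixed nonzero real numbers known to all parties. The noises are i.i.d.\ standard Gaussian, and $\E\|\bv x_\ell\|^2\le NP$ for every $\ell$. User 1 has a uniform message $W$ of rate $R$ and a stochastic encoder. Users $2,\dots,K$ are helpers. Their inputs are independent of each other and of $(W,\bv x_1)$, and are otherwise arbitrary. Logarithms are natural.

\begin{defi}[Single-user secrecy capacity]
A rate $R$ is achievable if there is a sequence of codes with $\Pr(\hat W(\bv y)\ne W)\to0$ and $\frac1NI(W;\bv y_E)\to0$. The supremum of the achievable rates is denoted by $C(P)$.
\end{defi}

Thus $C(P)$ is the largest $R_1$ in the weak secrecy capacity region of the GW-MAC. We write
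\begin{equation}
p_\ell=h_\ell^2P,\qquad \theta_j=\frac{g_jh_1}{g_1h_j},\qquad \rho=\max_{j\ge2}\frac{g_j^2}{g_1^2}
\end{equation}
for the received powers, the cross ratios, and the relative strength of the helpers at the eavesdropper. Constants in $O(\cdot)$ may depend on the gains.

\begin{defi}[Admissible gains]
The gains are admissible if at least one of the following holds:
\begin{align*}
\text{(A)}\quad&K=2,\quad 0<\theta_2<1,\quad\text{and}\quad h_1^2>\theta_2(1-\theta_2)h_2^2;\\
\text{(B)}\quad&\frac{h_jg_j}{h_1g_1}>2(K-1)\rho(1+\rho)^2\quad\text{for all }j\ge2 .
\end{align*}
\end{defi}

The last inequality in (A) is automatic when $|h_2|<2|h_1|$. For any positive gains, (B) holds once $g_2,\dots,g_K$ are multiplied by a small enough common factor. So the admissible set is open and nonempty for every $K$. Condition (B) implies $0<\theta_j<\frac12$.

\section{Main results}\label{sec3}
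Define
\begin{equation}\label{cstar}
C^*(P)=\frac{K-1}{2K}\log P+\frac1{2K}\log\frac{\max(h_1^2,g_1^2)\prod_{j=2}^Kh_j^2}{\|\bv g\|^2}.
\end{equation}

\begin{theorem}\label{th1}
For all admissible gains, $C(P)\le C^*(P)+O(1/P)$ as $P\to\infty$.
\end{theorem}

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. We say that $\theta$ has \emph{type} $\lambda$ if, for some $c>0$,
\begin{equation}\label{dio}
\max\big(\langle k\theta\rangle,\langle k\theta^2\rangle\big)\ge ck^{-\lambda}\qquad\text{for all integers }k\ge1 .
\end{equation}

\begin{theorem}\label{th2}
Let $K=2$, and let the gains be admissible with $|g_1|\ge|h_1|$. Suppose that $\theta_2$ has type $\lambda\in[\frac12,1)$, and put $\eta=\frac{1-\lambda}{1+\lambda}$. Then, as $P\to\infty$,
\begin{equation}\label{main}
C(P)=\frac14\log\frac{g_1^2h_2^2\,P}{g_1^2+g_2^2}+O(P^{-\eta/4}).
\end{equation}
The same formula holds if the eavesdropper has no noise.
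\end{theorem}

\begin{corollary}\label{cor1}
For almost all admissible gains with $K=2$ and $|g_1|\ge|h_1|$, formula (\ref{main}) holds with error $O(P^{-1/12+\epsilon})$ for every $\epsilon>0$. This includes all such gains for which $\theta_2$ is algebraic of degree at least three.
\end{corollary}

\begin{remark}
In this regime the eavesdropper's signal-to-interference-plus-noise ratio is at least the receiver's, under every power allocation. Gaussian signaling with Gaussian jamming noise \cite{tekin} therefore achieves rate zero. Note also that the main term of (\ref{main}) does not depend on the direct gain $h_1$, and that it increases with both $|h_2|$ and $|g_1|$.
\end{remark}

\begin{remark}
Counting degrees of freedom suggests a secure rate of $\frac14\log(\|\bv h\|^2P)$, about half of the sum capacity without secrecy. By (\ref{main}), the capacity falls short of this by
\[
\frac14\log\Big(1+\frac{h_1^2}{h_2^2}\Big)+\frac14\log\Big(1+\frac{g_2^2}{g_1^2}\Big)+o(1).
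\]
So under the assumptions of Theorem~\ref{th2}, a constant penalty of the kind found in \cite{source} is paid by every code, and this is its exact value.
\end{remark}

A lattice $\Lambda\subset\mathbb R^K$ is \emph{stable} if every sublattice of rank $d$ has covolume at least $\covol(\Lambda)^{d/K}$, for $1\le d\le K$. Let
\begin{equation}
\Lambda_P=(\bv I+P\bv g\bv g^T)^{1/2}\diag(\bv h)^{-1}\Z^K .
\end{equation}
The dual of $\Lambda_P$ determines the eavesdropper's computation rates \cite{oen} when all users are aligned at the receiver. A lattice is stable if and only if its dual is.

\begin{theorem}\label{th3}
For any $K$, any gains, and any $P$ such that $\Lambda_P$ is stable,
\begin{equation}\label{blindrate}
C(P)\ge\frac1{2K}\log\frac{P^K\prod_{\ell=1}^Kh_\ell^2}{1+P\|\bv g\|^2}.
\end{equation}
Consequently, for admissible gains with $|g_1|\le|h_1|$, we have $C(P)=C^*(P)+O(1/P)$ as $P\to\infty$ through such values.
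\end{theorem}

\begin{corollary}\label{cor2}
For every $\bv h$ and almost every $\bv g$, the set $\{\log P:\Lambda_P\text{ is stable}\}$ has asymptotic density $\mu_K>0$ in $[0,\infty)$. Here $\mu_2=1-3/\pi$, and $\mu_K\to1$ as $K\to\infty$. In particular, $\limsup_{P\to\infty}[C(P)-C^*(P)]=0$ for almost all admissible gains with $|g_1|\le|h_1|$.
\end{corollary}

\section{The achievability schemes and analysis of security}\label{sec4}
We first describe a construction common to both schemes. We then specialize it to prove the lower bounds in Theorems~\ref{th2} and~\ref{th3}.

\subsection*{Codebook construction and encoding strategy}
Let $X_1,\dots,X_K$ be independent discrete symbols. The symbol $X_\ell$ determines a channel input of power at most $P$, and a label $\bar X_\ell$ in a prime field $\F_\varpi$. Let $Y$ and $Y_E$ be the resulting outputs. Take $n$ i.i.d.\ copies of these variables. For $\kappa\ge0$, let $\bv H$ be an independent uniform $k\times n$ matrix over $\F_\varpi$, with $k=\lfloor n\kappa/\log\varpi\rfloor$. The syndrome of user $\ell$ is $S_\ell=\bv H\bar X_\ell^n$.

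Let $D$ consist of $\bv H$ and some of the syndromes, and let $V$ be a finite-valued function of $(X_1^n,\bv H)$. The variable $D$ plays the role of the public dithers. Given $D$, the blocks $X_\ell^n$ are still independent.

Fix a value of $D$. In the inner layer, user 1 draws $X_1^n$ from its conditional law given $(V,D)$, and helper $j$ draws $X_j^n$ from its conditional law given $D$. Independent repetitions form a memoryless wiretap channel with input $V$. The outer layer is a random wiretap code for this channel \cite{ck}. Time sharing over the finitely many values of $D$, weighted by their probabilities, meets the power constraints and gives
\begin{equation}\label{outer}
nC(P)\ge H(V|Y_E^n,D)-H(V|Y^n,D).
\end{equation}

We evaluate (\ref{outer}) with two lemmas, proved in the Appendix. For a subspace $L$, we write $X+L$ for the coset containing $X$.

\begin{lemma}\label{hash}
Let $(X^n,T^n)$ be i.i.d.\ copies of $(X,T)$, where $X\in\F_\varpi^m$, and view $X^n$ as an $n\times m$ matrix. If $(m-\dim L)\kappa<H(X+L|T)$ for every proper subspace $L\subset\F_\varpi^m$, then
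\[
H(\bv HX^n|T^n,\bv H)\ge mn\kappa-o(n).
\]
\end{lemma}

For a full-rank lattice $\Lambda\subset\mathbb R^d$ and a positive definite $\Sigma$, put
\[
E_\delta(\Sigma,\Lambda)=\tfrac12\log\det(2\pi e\Sigma)-\log\covol(\delta\Lambda).
\]
The lattice Gaussian on $\delta\Lambda$ with parameter $\Sigma$ has probabilities proportional to $\exp(-\frac12x^T\Sigma^{-1}x)$.

\begin{lemma}\label{ent}
(i) This lattice Gaussian has mean zero, covariance at most $\Sigma$, and entropy $E_\delta(\Sigma,\Lambda)+o(1)$ as $\delta\to0$.

(ii) Suppose that $X$ lies in a translate of $\delta\Lambda$ determined by $T$, and that some estimate $\hat X(T)$ satisfies $\E(X-\hat X)^T\Sigma^{-1}(X-\hat X)\le d$. Let $b_1,\dots,b_d$ be the Gram--Schmidt lengths of a basis of $\Lambda$ for the inner product $\Sigma^{-1}$. Then
\begin{equation}\label{gibbs}
H(X|T)\le\frac d2+\sum_{i=1}^d\log\Big(1+\frac{\sqrt{2\pi}}{\delta b_i}\Big)=E_\delta(\Sigma,\Lambda)+o(1).
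\end{equation}
\end{lemma}

\subsection*{Alignment at the eavesdropper: Theorem~\ref{th2}}
Let $K=2$ and $\theta=\theta_2$, and define $Q>0$ by
\[
Q^4=\frac{p_1p_2}{p_1+\theta^2p_2}=\frac{g_1^2h_2^2P}{\|\bv g\|^2}.
\]
Suppose first that $\theta=r/q$ in lowest terms, with $q$ close to $Q$. We can arrange for the eavesdropper to see $X_1+X_2$, while the receiver decodes $rX_1+qX_2$ and so learns $X_1$ modulo $q$. For a general $\theta$, accurate enough fractions are not available at every SNR. We therefore allow algebraic numbers in place of $r/q$.

\begin{proposition}\label{prop}
Let $f\in\Z[t]$ be irreducible, with coprime coefficients and leading coefficient $q>0$. Suppose that its roots $\alpha=\alpha_1,\alpha_2,\dots,\alpha_d$ are real, and that $|\alpha_i|\le\epsilon$ for $i\ge2$, where $\epsilon>0$. Then, even against a noiseless eavesdropper,
\begin{equation}\label{algrate}
C(P)\ge\min\Big\{\log q,\ \log\frac{Q^2}{q}-(d-1)\log(1+\epsilon)-\frac12\log\big(1+p_1(1-\alpha/\theta)^2\big)\Big\}.
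\end{equation}
\end{proposition}

\textit{Proof:} Embed $\mathbb Q(\alpha)$ in $\mathbb R^d$ by $F(\alpha)\mapsto(F(\alpha_1),\dots,F(\alpha_d))$, and write $x^{(1)}$ for the first coordinate of $x$. Consider the lattices
\[
\Lambda=\Z+\Z\alpha+\dots+\Z\alpha^{d-1},\qquad \Lambda'=\Lambda+\alpha\Lambda=\Lambda+\Z\alpha^d .
\]
As the coefficients of $f$ are coprime, $\alpha^d$ has order $q$ modulo $\Lambda$. Hence $[\Lambda':\Lambda]=q$.

Let $X_1$ and $X_2$ be lattice Gaussians on $\delta\Lambda$ with parameters
\[
\Sigma_1=\diag(p_1/\theta^2,\epsilon^{-1},\dots,\epsilon^{-1}),\qquad \Sigma_2=\diag(p_2,1,\dots,1).
\]
User 1 sends $\theta X_1^{(1)}/h_1$, and the helper sends $X_2^{(1)}/h_2$. With $A=\alpha X_1+X_2\in\delta\Lambda'$ and $B=X_1+X_2\in\delta\Lambda$, the outputs are
\[
Y=A^{(1)}+(\theta-\alpha)X_1^{(1)}+Z,\qquad Y_E=\frac{g_2}{h_2}B^{(1)}+Z_E .
\]
Let $V_0$ be the class of $\alpha X_1$ modulo $\delta\Lambda$, which is also the class of $A$. We take $V=V_0^n$ and $D=(\bv H,S_1,S_2)$.

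To define the labels, recall that $f$ has a root modulo infinitely many primes $\varpi$. Each such root gives a ring homomorphism $\phi$ from $\Z[\alpha]=\Z[t]/(f)$ to $\F_\varpi$. We set $\bar X=\phi(X/\delta)$. If $F\in\Z[t]$ and $F(\alpha)\ne0$, then the ideal $(f,F)$ contains a nonzero integer, so $\phi(F(\alpha))\ne0$ for large $\varpi$. Thus $\phi$ is injective on any given finite set once $\varpi$ is large. Since $A$ and $X_1$ have finite entropy, $H(A|\bar A)$ and $H(X_1|\bar X_1)$ tend to zero as $\varpi\to\infty$. Choose
\begin{equation}\label{kappa}
\kappa<\min\{H(\bar A|Y),\,H(\bar X_1|B,V_0)\},
\end{equation}
or $\kappa=0$ if this minimum is zero.

\emph{Decoding.} The receiver knows $\bv H\bar A^n=\phi(\alpha)S_1+S_2$. By Lemma~\ref{hash} with $m=1$,
\begin{equation}\label{dec}
H(V|Y^n,D)\le H(A^n|Y^n,\bv H,\bv H\bar A^n)\le nH(A|Y)-n\kappa+o(n).
\end{equation}

\emph{Secrecy.} Give $B^n$ to the eavesdropper. Then $S_2=\bv H\bar B^n-S_1$ is redundant, so
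\begin{align}
H(V|Y_E^n,D)&\ge H(V|B^n,\bv H,S_1)\nonumber\\
&=nH(V_0|B)-H(S_1|B^n,\bv H)+H(S_1|B^n,V,\bv H)\nonumber\\
&\ge nH(V_0|B)-o(n).\label{sec}
\end{align}
The last step uses $H(S_1)\le n\kappa$ and Lemma~\ref{hash}. Insert (\ref{dec}) and (\ref{sec}) in (\ref{outer}). Let $n\to\infty$, let $\kappa$ approach its bound in (\ref{kappa}), and let $\varpi\to\infty$. As $V_0$ is a function of $X_1$, we obtain
\begin{equation}\label{single}
C(P)\ge\min\{H(V_0|B),\ H(X_1|B)-H(A|Y)\}.
\end{equation}

\emph{Evaluation.} We now let $\delta\to0$. Put
\begin{align*}
\Sigma_0&=\Sigma_1\Sigma_2(\Sigma_1+\Sigma_2)^{-1}=\diag\big(Q^4,\tfrac1{1+\epsilon},\dots,\tfrac1{1+\epsilon}\big),\\
\Sigma_A&=\diag\big(1+p_1(1-\alpha/\theta)^2,1+\epsilon,\dots,1+\epsilon\big).
\end{align*}
Lemma~\ref{ent} gives three estimates:
\begin{align*}
H(X_1|B)&=H(X_1)+H(X_2)-H(B)\ge E_\delta(\Sigma_0,\Lambda)-o(1),\\
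H(X_1|B,V_0)&\le E_\delta(\Sigma_0,\Lambda)-\log q+o(1),\\
H(A|Y)&\le E_\delta(\Sigma_A,\Lambda)+\log q+o(1).
\end{align*}
For the first, $B$ has covariance at most $\Sigma_1+\Sigma_2$. For the second, $V_0$ confines $X_1$ to a coset of a sublattice of index $q$, and we use the estimate $\Sigma_1(\Sigma_1+\Sigma_2)^{-1}B$. For the third, we use the estimate $(Y,0,\dots,0)$ of $A\in\delta\Lambda'$. Coordinate $i\ge2$ of $A$ has variance at most $1+\alpha_i^2/\epsilon\le1+\epsilon$.

The first two estimates give $H(V_0|B)\ge\log q-o(1)$. The first and the third give the second term of (\ref{algrate}). \done

The following lemma supplies a suitable polynomial at every large SNR. It is proved in the Appendix.

\begin{lemma}\label{cubic}
Let $\theta\in(0,1)$ have type $\lambda\in[\frac12,1)$, and let $\eta=\frac{1-\lambda}{1+\lambda}$. For every large real $Q$ there is a cubic $f$ as in Proposition~\ref{prop} with
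\[
q=Q\big(1+O(Q^{-\eta})\big),\qquad\epsilon=O(Q^{-\eta}),\qquad|\alpha-\theta|=O(Q^{-2-\eta}).
\]
\end{lemma}

Since $p_1=O(Q^4)$, this choice in (\ref{algrate}) gives $C(P)\ge\log Q-O(Q^{-\eta})$. When $|g_1|\ge|h_1|$ we have $\log Q=C^*(P)$. Removing the eavesdropper's noise cannot increase the capacity. Hence Theorem~\ref{th2} follows from Theorem~\ref{th1}. \done

\subsection*{Alignment at the receiver: Theorem~\ref{th3}}
Let $X_\ell$ be the lattice Gaussian on $\delta\Z$ with parameter $p_\ell$, and let $\bar X_\ell=X_\ell/\delta\bmod\varpi$. User $\ell$ sends $X_\ell/h_\ell$. We take $V=S_1$ and $D=(\bv H,S_2,\dots,S_K)$. Below, $o(1)$ refers to $\delta\to0$.

\emph{Decoding.} The sum $\sum_\ell X_\ell^n$ and $D$ determine $S_1$. By Lemma~\ref{ent}(ii) with the estimate $Y$,
\begin{equation}\label{dec2}
\tfrac1nH(V|Y^n,D)\le H\Big(\sum_\ell X_\ell\Big|Y\Big)\le\log\frac{\sqrt{2\pi e}}{\delta}+o(1).
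\end{equation}

\emph{Secrecy.} Let $X=(X_1,\dots,X_K)^T$ and $\bv r=(g_1/h_1,\dots,g_K/h_K)^T$, so that $Y_E=\bv r^TX+Z_E$. Put
\[
J=\diag(p_1^{-1},\dots,p_K^{-1})+\bv r\bv r^T,\qquad \kappa_0=\log\frac{\sqrt{2\pi e}}\delta-\frac1{2K}\log\det J .
\]
Then $PJ$ is a Gram matrix of $\Lambda_P$, and $\det J=(1+P\|\bv g\|^2)/\prod_\ell p_\ell$. Lemma~\ref{ent}(i) and the bound $I(X;Y_E)\le\frac12\log(1+P\|\bv g\|^2)$ give
\[
H(X|Y_E)\ge K\kappa_0-o(1).
\]

Let $L\subset\mathbb R^K$ be a rational subspace of dimension $d<K$, and use the inner product $J$. Given $X+L$, the vector $X$ is determined by its orthogonal projection on $L$. This projection lies in a known translate of $\delta(\Z^K\cap L)$. The estimate $J^{-1}\bv rY_E$ of $X$ has error covariance at most $J^{-1}$, so the projected error has mean squared length at most $d$.

Take an LLL-reduced basis \cite{lll} of $\Z^K\cap L$. Its Gram--Schmidt lengths satisfy $b_i\ge2^{-K/2}b_1$, so they are bounded below independently of $L$. Stability gives $\prod_ib_i\ge(\det J)^{d/(2K)}$. Hence (\ref{gibbs}) yields
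\[
H(X|Y_E,X+L)\le d\log\frac{\sqrt{2\pi e}}\delta+\log\Big(\prod_ib_i^{-1}+O(\delta)\Big)\le d\kappa_0+o(1),
\]
uniformly in $L$. Therefore
\begin{equation}\label{cosets}
H(X+L|Y_E)\ge(K-d)\kappa_0-o(1).
\end{equation}

We transfer (\ref{cosets}) to $\F_\varpi$. Fix $\delta$ and $\epsilon>0$. For a finite set $\mathcal A\subset\Z^K$, let $X^\dagger$ equal $X$ if $X/\delta\notin\mathcal A$, and a dummy symbol otherwise. Choose $\mathcal A$ so that $H(X^\dagger)\le\epsilon$. For large $\varpi$, linearly independent vectors in $\mathcal A-\mathcal A$ remain independent modulo $\varpi$. So for any subspace $\bar L\subset\F_\varpi^K$, the vectors of $\mathcal A-\mathcal A$ that reduce into $\bar L$ lie in a rational subspace $L$ of the same dimension. Then $X+L$ is a function of $(\bar X+\bar L,X^\dagger)$, and
\[
H(\bar X+\bar L|Y_E)\ge H(X+L|Y_E)-\epsilon .
\]

Thus Lemma~\ref{hash} applies with $m=K$ and $\kappa=\kappa_0-2\epsilon-o(1)$. Each syndrome has entropy at most $n\kappa$, so $H(S_1|Y_E^n,D)\ge n\kappa-o(n)$. Combine this with (\ref{outer}) and (\ref{dec2}), and let $n\to\infty$ and then $\epsilon,\delta\to0$. We get $C(P)\ge-\frac1{2K}\log\det J$, which is (\ref{blindrate}). If $|g_1|\le|h_1|$, this equals $C^*(P)-O(1/P)$, and Theorem~\ref{th1} gives the last assertion of Theorem~\ref{th3}. \done

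\section{The converse}\label{sec5}
Fix $P$ and a sequence of codes achieving rate $R$. In this section, mutual informations and differential entropies $\hd(\cdot)$ are divided by $N$, and terms that vanish as $N\to\infty$ are omitted. The power of a vector is $\frac1N\E\|\cdot\|^2$. Gaussian vectors are white and independent of everything else. We may subtract the means of the inputs, so $\bv u_\ell=h_\ell\bv x_\ell$ has mean zero and power at most $p_\ell$.

Let $\nu=\max(1,h_1^2/g_1^2)$, and let $\bv z'$ be Gaussian with variance $\nu-1$. Define
\[
\tilde{\bv y}=\bv u_1+\sum_{j\ge2}\theta_j\bv u_j+\bv z+\bv z' .
\]
Jointly with $W$, it has the law of $(h_1/g_1)\bv y_E$ plus independent noise. Hence $I(W;\tilde{\bv y})\to0$. For $j\ge2$, define
\[
\bv n_j=\frac1{\theta_j}\Big(\bv u_1+\sum_{i>j}\theta_i\bv u_i+\bv z+\bv z'\Big),\qquad \bv s_j=\bv u_j+\bv n_j,
\]
\[
\sigma_j=\frac1{\theta_j^2}\Big(p_1+\sum_{i>j}\theta_i^2p_i+\nu\Big),\qquad \tilde p_j=\Big(\frac1{p_j}+\frac1{\sigma_j}\Big)^{-1}.
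\]
The vector $\bv n_j$ is independent of $\bv u_j$ and has power at most $\sigma_j$. So $\bv u_j$ can be estimated linearly from $\bv s_j$ with error power at most $\tilde p_j$. We will bound
\[
G_j=I(\bv u_j;\bv u_j+\bv z)-I(\bv u_j;\bv s_j)
\]
from both sides.

\subsection*{Two bounds on the rate}
\begin{lemma}\label{need}
If $|\theta_j|\le1$ for all $j\ge2$, then $R\le\frac12\log\nu+\sum_{j\ge2}G_j$.
\end{lemma}

\textit{Proof:} Both $\bv y$ and $\tilde{\bv y}$ are degraded versions of $\bv u_1+\bv z$. By Fano's inequality, secrecy and degradedness,
\begin{align*}
R&\le I(W;\bv u_1+\bv z)-I(W;\tilde{\bv y})\le I(\bv u_1;\bv u_1+\bv z)-I(\bv u_1;\tilde{\bv y})\\
&=\big[\hd(\bv u_1+\bv z)-\hd(\tilde{\bv y})\big]+\big[\hd(\tilde{\bv y}-\bv u_1)-\hd(\bv z)\big].
\end{align*}
By the chain rule, the first bracket is at most
\[
\hd(\bv u_1+\bv z+\bv z')-\hd(\tilde{\bv y})=-I(\bv u_2,\dots,\bv u_K;\tilde{\bv y})=-\sum_{j\ge2}I(\bv u_j;\bv s_j).
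\]
The second bracket equals $\frac12\log\nu+I(\bv u_2,\dots,\bv u_K;\tilde{\bv y}-\bv u_1)$. As the inputs are independent, this mutual information is at most $\sum_jI(\bv u_j;\theta_j\bv u_j+\bv z+\bv z')$. Each term is at most $I(\bv u_j;\bv u_j+\bv z)$, because $\theta_j^2\le1\le\nu$. \done

\begin{lemma}\label{genie}
Fix $j\ge2$. Let $\bv m$ be independent of $\bv u_j$, with finite power and finite differential entropy. Suppose that $\bv m$ has the law of $\sum_{i\ne1,j}\theta_i\bv u_i+\bv z'$ plus some independent vector. Put
\[
\bv e=(1-\theta_j)\bv u_j-\bv m,\qquad\bv f=\theta_j\bv u_j+\bv m,
\]
and let $\bv z_0$ be standard Gaussian. Then
\begin{equation}\label{genieeq}
R+I(\bv u_j;\bv u_j+\bv z)\le\hd(\bv e)+\hd(\bv f+\bv z_0)-\hd(\bv m)-\hd(\bv z_0).
\end{equation}
\end{lemma}

\textit{Proof:} The claim involves only the joint law of $(\bv u_j,\bv m)$, so we may take $\bv m$ independent of the message and all inputs. The genie signal $\bv d=\bv u_1+\bv f+\bv z_0$ is then a stochastically degraded version of $\tilde{\bv y}$. Hence $I(W;\bv d)\to0$. On the other hand, $\bv y$ is a stochastically degraded version of $\bv d+\bv e=\bv u_1+\bv u_j+\bv z_0$. Therefore
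\[
R\le I(W;\bv e|\bv d)\le\hd(\bv e)-\hd(\bv e|\bv d,W,\bv u_1)=\hd(\bv e)+\hd(\bv f+\bv z_0)-\hd(\bv e,\bv f+\bv z_0).
\]
Since $\bv e+\bv f=\bv u_j$, we have $\hd(\bv e,\bv f+\bv z_0)=\hd(\bv e,\bv u_j+\bv z_0)\ge\hd(\bv u_j+\bv z_0)+\hd(\bv m)$. \done

We will choose $\bv m$ so as to prove that, for admissible gains and large $P$,
\begin{equation}\label{goal}
\sum_{j\ge2}(R+G_j)\le\sum_{j\ge2}\frac12\log\tilde p_j+O(1/P).
\end{equation}
This implies Theorem~\ref{th1}. Indeed, adding Lemma~\ref{need} gives $KR\le\frac12\log(\nu\prod_j\tilde p_j)+O(1/P)$, and the product telescopes:
\[
\nu\prod_{j\ge2}\tilde p_j=\frac{\nu(p_1+\nu)\prod_{j\ge2}p_j}{p_1+\sum_{j\ge2}\theta_j^2p_j+\nu}=e^{2KC^*(P)}\big(1+O(1/P)\big).
\]
The difficulty in (\ref{goal}) is the term $-I(\bv u_j;\bv s_j)$, in which neither the signal nor the noise is Gaussian. We cancel it by placing a multiple of $\bv n_j$ inside $\bv m$.

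\subsection*{The genie under condition (A)}
Drop the index $j=2$, and put
\[
c=\frac{(1-\theta)p}{\theta\sigma}=\frac{\theta(1-\theta)p}{p_1+\nu},\qquad v=\theta(1-\theta)(1-c)p .
\]
By (A), $c\le\theta(1-\theta)h_2^2/h_1^2<1$. So $v$ grows linearly in $P$, and $v\ge\nu-1$ for large $P$. Take $\bv m=\theta c\,\bv n+\boldsymbol\gamma$, where $\boldsymbol\gamma$ is Gaussian with variance $v$. Lemma~\ref{genie} applies, and $\bv m$ has power at most $\theta(1-\theta)p$. Thus
\[
\hd(\bv e)-\hd(\bv z_0)\le\tfrac12\log\big((1-\theta)p\big),\qquad
\hd(\bv f+\bv z_0)-\hd(\bv f)\le I(\bv z_0;\bv z_0+\boldsymbol\gamma)=\tfrac12\log(1+1/v).
\]
Moreover, $\hd(\bv f)-\hd(\bv m)=I(\bv u;\bv f)$, and $\bv f=\theta c\,\bv s+\theta(1-c)\bv u+\boldsymbol\gamma$. Hence
\[
I(\bv u;\bv f)-I(\bv u;\bv s)\le I(\bv u;\bv f|\bv s)\le\frac12\log\Big(1+\frac{\theta^2(1-c)^2\tilde p}{v}\Big)=\frac12\log\frac{\tilde p}{(1-\theta)p}.
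\]
Substituting in (\ref{genieeq}) proves (\ref{goal}). Explicitly, whenever $v\ge\nu-1$,
\begin{equation}\label{explicit}
C(P)\le\tfrac14\log\big(\nu\tilde p_2(1+1/v)\big).
\end{equation}

\subsection*{The genie under condition (B)}
Now $\bv m$ must also contain the signals of the other helpers. We measure how far they are from Gaussian. For $i\ge2$, let $\bv t_i=\bv u_i+\boldsymbol\omega_i$, where $\boldsymbol\omega_i$ is Gaussian with variance $p_i$, and put
\[
\Delta_i=\tfrac12\log(4\pi ep_i)-\hd(\bv t_i)=\tfrac12\log2-I(\bv u_i;\bv t_i)\ge0 .
\]
The next lemma, proved in the Appendix, shows that part of this deficit survives conditioning on $\bv s_i$.

\begin{lemma}\label{mmse}
$I(\bv u_i;\bv t_i|\bv s_i)\le\frac12\log(1+\tilde p_i/p_i)-(1+p_i/\sigma_i)^{-2}\Delta_i$.
\end{lemma}

Note that $\theta_i^2p_i\le\rho p_1$ and $p_i/\sigma_i\le\rho$. Fix $j$ and drop it from the notation. Put
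\[
\beta=\frac\theta{1-\theta},\qquad c=\frac{\beta p}\sigma,\qquad\tau=1-c-\beta,\qquad v=\theta(1-\theta)\tau p=\theta p-\theta^2p\Big(2+\frac p\sigma\Big).
\]
Since $\theta p=p_1h_jg_j/(h_1g_1)$, condition (B) gives $v\ge[2(K-2)\rho(1+\rho)^2+3\rho^2]p_1$. So for large $P$,
\begin{equation}\label{vbig}
v\ge2(K-2)\rho(1+\rho)^2p_1+\nu .
\end{equation}
Let the $\bv t_i^\circ$ be copies of the $\bv t_i$, independent of each other and of everything else. Define
\[
\bv w=\sum_{i\ne1,j}\theta_i\bv t_i^\circ+\boldsymbol\gamma,\qquad\bv m=\bv w-(1-\theta)(c\,\bv n+\beta\boldsymbol\omega),
\]
where $\boldsymbol\gamma$ is Gaussian with variance $v-2\sum_{i\ne1,j}\theta_i^2p_i$. This variance is at least $\nu$ by (\ref{vbig}), so Lemma~\ref{genie} applies. The powers of $\bv w$ and $\bv m$ are at most $v$ and $\theta(1-\theta)p$, so $\bv f$ has power at most $\theta p$. Also $\hd(\bv e)-\hd(\bv m)=I(\bv u;\bv e)$, and
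\[
\bv e=(1-\theta)(c\,\bv s+\beta\bv t+\tau\bv u)-\bv w .
\]
Bounding $I(\bv u;\bv e)$ by $I(\bv u;\bv s,\bv t,\bv e)$ in (\ref{genieeq}) gives
\begin{equation}\label{split}
R+G_j\le\tfrac12\log(1+\theta p)+I(\bv u;\bv t|\bv s)+\hd\big((1-\theta)\tau\bv u-\bv w\,\big|\,\bv s,\bv t\big)-\hd(\bv w).
\end{equation}

Let $\hat p=(2/p+1/\sigma)^{-1}$. This bounds the error power of a linear estimate of $\bv u$ from $(\bv s,\bv t)$. The last three terms of (\ref{split}) satisfy
\begin{align*}
I(\bv u;\bv t|\bv s)&\le\tfrac12\log(\tilde p/\hat p)-(1+\rho)^{-2}\Delta_j,\\
\hd\big((1-\theta)\tau\bv u-\bv w\,\big|\,\bv s,\bv t\big)&\le\tfrac12\log(2\pi ev)+\tfrac12\log\Big(1+\frac{\tau\hat p}{\beta p}\Big),\\
\hd(\bv w)&\ge\tfrac12\log(2\pi ev)-\sum_{i\ne1,j}\frac{2\theta_i^2p_i}{v}\Delta_i .
\end{align*}
The first line is Lemma~\ref{mmse}, and the second is the Gaussian bound on entropy. The third is the entropy power inequality in the form $\hd(\sum_i\bv a_i)\ge\sum_iw_i(\hd(\bv a_i)-\frac12\log w_i)$, for independent $\bv a_i$ and positive weights with sum one \cite{dct}. We give weight $2\theta_i^2p_i/v$ to $\theta_i\bv t_i^\circ$ and the remaining weight to $\boldsymbol\gamma$.

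Since $\frac\tau{\beta p}=\frac1{\beta p}-\frac1\sigma-\frac1p$, we have $\frac{\tilde p}{\hat p}(1+\frac{\tau\hat p}{\beta p})=\frac{\tilde p}{\theta p}$. Restoring the index,
\[
R+G_j\le\frac12\log\tilde p_j+\frac12\log\Big(1+\frac1{\theta_jp_j}\Big)-\frac{\Delta_j}{(1+\rho)^2}+\sum_{i\ne1,j}\frac{2\theta_i^2p_i}{v_j}\Delta_i .
\]
Now sum over $j$. Each $\Delta_i$ occurs $K-2$ times in the last sums. By (\ref{vbig}), these coefficients add up to at most $(1+\rho)^{-2}$. So the $\Delta$ terms have a nonpositive total, and (\ref{goal}) follows. This completes the proof of Theorem~\ref{th1}. \done

\section{Numerical results}\label{sec6}
The bounds can be close at moderate SNR. Take $\bv h=(1,1)$ and $\bv g=(1,r/q)$, with $r/q\in(0,1)$ in lowest terms, and let $P=q^2(q^2+r^2)$. Then $Q=q$, and Proposition~\ref{prop} with $f=qt-r$ gives $C(P)\ge\log q$. The table compares this with (\ref{explicit}), in bits per channel use.
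\begin{center}
\begin{tabular}{c|c|c|c}
$r/q$ & $P$ (dB) & lower bound & upper bound\\\hline
$1/2$ & $13.0$ & $1.0000$ & $1.0876$\\
$2/5$ & $28.6$ & $2.3219$ & $2.3248$\\
$3/10$ & $40.4$ & $3.3219$ & $3.3222$
\end{tabular}
\end{center}

For an example with fixed gains and $P\to\infty$, take $\bv h=(2,2)$ and $\bv g=(2,2^{2/3})$. Here $\theta_2=2^{-1/3}$ is cubic, and Corollary~\ref{cor1} shows that the capacity in bits exceeds $\frac14\log_2P$ by an amount tending to about $0.32$. The corresponding constant in the upper bound of \cite[Eq.~(7)]{chen} is about $2.50$.

\section{Conclusion}\label{sec7}
For admissible gains, we bounded the single-user secrecy capacity of the GW-MAC by $C^*(P)+O(1/P)$. The bound is asymptotically exact for one helper and a strong eavesdropper under a Diophantine condition that holds almost everywhere. It is also asymptotically exact for any number of helpers and a weak eavesdropper at the stable SNRs. The constant term remains undetermined for non-admissible gains, for a weak eavesdropper at the other SNRs, and for a strong eavesdropper with several helpers. The same is true of the sum secure rate.

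\section{Appendix}
\subsection{Proof of Corollary~\ref{cor1}}
Almost every real number has type $\lambda$ for every $\lambda>\frac12$. This is the degree-two case of Sprind\v zuk's theorem \cite{sprindzuk}, in its simultaneous form. By Schmidt's theorem \cite{schmidt}, the same holds for every real algebraic $\theta$ such that $1,\theta,\theta^2$ are linearly independent over $\mathbb Q$. As $\lambda\downarrow\frac12$, we have $\eta/4\to\frac1{12}$ in Theorem~\ref{th2}. \done

\subsection{Proof of Corollary~\ref{cor2}}
Let $a_t=\diag(e^{(K-1)t},e^{-t},\dots,e^{-t})$. For $\vartheta\in\mathbb R^{K-1}$, let $u(\vartheta)$ be the identity matrix with its first row replaced by $(1,\vartheta)$. For every lattice $\Lambda_0$ of covolume one and almost every $\vartheta$, the trajectory $a_tu(\vartheta)\Lambda_0$ equidistributes for the Haar probability measure on such lattices \cite[Theorem 1.1]{ksw}.

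Let $\Lambda_0$ be $\diag(\bv h)^{-1}\Z^K$ scaled to covolume one, and let $U$ be a rotation with first row $\bv g^T/\|\bv g\|$. Up to rotation and scaling, $\Lambda_P$ equals $a_tU\Lambda_0$, where $e^{2Kt}=1+P\|\bv g\|^2$. Write $U=b\,u(\vartheta)$ with $\vartheta=(g_j/g_1)_{j\ge2}$. The first row of $b$ vanishes off the diagonal, so $a_tba_{-t}$ converges as $t\to\infty$. By invariance of the measure, $a_tU\Lambda_0$ also equidistributes.

The boundary of the set of stable lattices lies in countably many hypersurfaces, so it is null. The required density is therefore the measure $\mu_K$ of this set. It is positive, because the normalized root lattice $A_K$ is an interior point: for $0<d<K$, sublattices of $A_K$ of rank $d$ have squared covolume at least $d+1>(K+1)^{d/K}$. For $K=2$, the unstable lattices form the part of the modular fundamental domain above height one, which has area $1$ out of $\pi/3$. Shapira and Weiss \cite{sw} proved that $\mu_K\to1$. The last assertion follows from Theorems~\ref{th1} and~\ref{th3}. \done

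\subsection{Supplementary lemmas}
\textit{Proof of Lemma~\ref{hash}:} Let $\tilde X^n$ be a conditionally independent copy of $X^n$ given $T^n$, and put
\[
\Pi=\Pr(\bv H\tilde X^n=\bv HX^n\,|\,X^n,T^n,\bv H).
\]
The entropy in question is $\E[-\log\Pi]$. If the rows of a matrix span $L$, then $\bv H$ annihilates it with probability $\varpi^{-k\dim L}$. Thus, for given $(x^n,t^n)$,
\[
\E_{\bv H}\Pi\le\sum_L\varpi^{-k\dim L}\prod_{i=1}^n\Pr(X\in x_i+L\,|\,T=t_i),
\]
where the sum runs over all subspaces. By the law of large numbers, with probability tending to one, each product is at most $e^{-n\kappa(m-\dim L)}\le\varpi^{-k(m-\dim L)}$. On this event, $\E_{\bv H}\Pi$ is at most $\varpi^{-km}$ times the number of subspaces, which does not depend on $n$. Apply Jensen's inequality on this event, and $-\log\Pi\ge0$ off it. \done

\textit{Proof of Lemma~\ref{ent}:} Let $\Theta(a)=\sum_{x\in\delta\Lambda}\exp(-\frac12(x-a)^T\Sigma^{-1}(x-a))$.

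(i) The mean is zero by symmetry. Poisson summation gives $\Theta(a)\le\Theta(0)$, so
\[
\E e^{t^TX}=e^{t^T\Sigma t/2}\,\Theta(\Sigma t)/\Theta(0)\le e^{t^T\Sigma t/2}.
\]
Expanding at $t=0$ bounds the covariance. The entropy is $\log\Theta(0)+\frac12\E X^T\Sigma^{-1}X$, and both terms are evaluated as Riemann sums.

(ii) Compare the conditional law of $X$ with the lattice Gaussian centered at $\hat X$ on the same translate. Nonnegativity of relative entropy gives $H(X|T)\le\frac d2+\log\sup_a\Theta(a)$. Sum over the basis coordinates one at a time, using $\sum_{i\in\Z}e^{-(ib-a)^2/2}\le1+\sqrt{2\pi}/b$. This gives the inequality in (\ref{gibbs}). The equality follows from $\prod_ib_i=\covol(\Lambda)/\sqrt{\det\Sigma}$. \done

\textit{Proof of Lemma~\ref{cubic}:} We combine transference with Eisenstein's criterion, following the method of Davenport and Schmidt \cite{ds}. We use this case of \cite[Lemma 3]{bl}. If $\max(\langle k\theta\rangle,\langle k\theta^2\rangle)\ge9/U$ for $1\le k\le M$, then for every real $\xi$ there are integers $a_0,a_1,a_2$ with
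\[
|a_1|,|a_2|\le U,\qquad|a_2\theta^2+a_1\theta+a_0+\xi|\le9/M .
\]
By (\ref{dio}) we may take $U=Q^{1-\eta}$ and $M=(cU/9)^{1/\lambda}$, which is a constant times $Q^{1+\eta}$.

Let $q_0$ be an odd integer nearest to $Q$, and $r_0$ an even integer nearest to $\theta q_0$. Take $\xi=\frac12(q_0\theta^2-r_0\theta)+1/\theta$. Then $\xi=O(1)$, so $a_0=O(U)$. Put
\[
f(t)=(q_0+2a_2)t^3-(r_0-2a_1)t^2+2a_0t+2 .
\]
Its leading coefficient $q=Q+O(U)$ is odd. So its coefficients are coprime, and it is irreducible by Eisenstein's criterion at $2$. Also,
\[
f(\theta)=2\theta(a_2\theta^2+a_1\theta+a_0+\xi)=O(Q^{-1-\eta}).
\]

Let $\epsilon=c_1Q^{-\eta}$. Since $\eta\le\frac13$, for a large constant $c_1$ and all large $Q$ we have
\[
f(\pm\epsilon)\le-\theta Q\epsilon^2(1-o(1))+O(U\epsilon)+2<0 .
\]
As $f(0)>0$, there are two real roots $\alpha_2,\alpha_3$ in $(-\epsilon,\epsilon)$, and the third root $\alpha$ is real too. Finally, $f(\theta)=q(\theta-\alpha)(\theta-\alpha_2)(\theta-\alpha_3)$ gives $|\theta-\alpha|=O(Q^{-2-\eta})$. \done

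\textit{Proof of Lemma~\ref{mmse}:} Drop the index. Let $m(\gamma)$ be the minimum error power in estimating $\bv u$ from $\sqrt\gamma\,\bv u+\bv z_0$, and let $m_s(\gamma)$ be the same quantity when $\bv s$ is also observed. Then $m(\gamma)\le m_0(\gamma)=p/(1+\gamma p)$.

The error of the first estimate is independent of $\bv n$. Combining that estimate linearly with $\bv s$ therefore gives $m_s\le\psi(m)$, where $\psi(x)=x\sigma/(x+\sigma)$. On $[0,p]$ we have $\psi'\ge(1+p/\sigma)^{-2}$. Hence
\[
m_s(\gamma)\le\frac{\tilde p}{1+\gamma\tilde p}-\frac{m_0(\gamma)-m(\gamma)}{(1+p/\sigma)^2}.
\]
The I-MMSE identity \cite{gsv} gives $I(\bv u;\bv t|\bv s)=\frac12\int_0^{1/p}m_s\,d\gamma$ and $\Delta=\frac12\int_0^{1/p}(m_0-m)\,d\gamma$. Integrating the last display proves the lemma. \done

\end{document}
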